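# The Error in Linear Extrapolation without a Sign Condition, with an Application to Simplicial Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Wen, and Yuan proved that, among functions with Lipschitz gradient, a quadratic has the largest linear extrapolation error whenever certain multipliers are nonnegative. We extend their theorem to every affinely independent sample set and every evaluation point. The largest error exceeds the largest quadratic error by at most the factor $(\kappa+1)/(2\sqrt\kappa)$, where $\kappa$ is a condition number of the edges joining the points. This follows from a finer bound, which is optimal in terms of its parameters in every dimension $n\ge2$ and is exact for every planar configuration. We also lower their complexity bound for the basic simplicial search method from $\mathcal O(n^3/\varepsilon^2)$ to $\mathcal O(n^{5/2}/\varepsilon^2)$, and prove that no choice of radius gives a better order.

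## 1 Introduction

Many derivative-free optimization (DFO) methods predict the value of a function at a new point from its values at the vertices of a simplex. Let $\Theta=\{x_1,\dots,x_{n+1}\}\subset\mathbb R^n$ be affinely independent, and let $\hat f$ be the affine function that agrees with $f$ on $\Theta$. Write $C^{1,1}_\nu(\mathbb R^n)$ for the differentiable functions whose gradient $Df$ is $\nu$-Lipschitz in the Euclidean norm. The worst-case error of the prediction at $x_0$ is
$$z(\Theta,x_0)=\sup\{|\hat f(x_0)-f(x_0)|:\ f\in C^{1,1}_\nu(\mathbb R^n)\}.$$

Cao, Wen, and Yuan [7] attach a symmetric matrix $G$ to $(\Theta,x_0)$. If $a$ and $-b$ are the sums of its positive and negative eigenvalues, the largest error among quadratics is $\underline z=\frac\nu2(a+b)$. Their main theorem states that $z=\underline z$ when a family of multipliers $\mu_{ij}$ is nonnegative. This condition has to be checked for each $x_0$, and the theorem gives no information when it fails.

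Our results are the following.

1. For all $n$, $\Theta$, and $x_0$,
$$\frac\nu2(a+b)\ \le\ z(\Theta,x_0)\ \le\ \frac\nu2\sqrt{(a+\kappa b)(a+b/\kappa)}. \tag{1.1}$$
Here $\kappa$ may be the condition number of any positive definite matrix $\sum_{i<j}w_{ij}(x_i-x_j)(x_i-x_j)^T$ with $w_{ij}\ge0$. A single such matrix built from $\Theta$ serves for all $x_0$. Theorem 3.2 contains both (1.1) and the theorem of [7].
2. The upper bound is attained for all $n\ge2$, $a,b>0$, and $\kappa\ge1$. With the optimal $\kappa$ defined in Section 3, it equals $z$ for every planar configuration.
3. In a fixed dimension, (1.1) holds with one constant $\kappa$ for a family of sample sets and all $x_0$ if and only if the family satisfies the maximum angle condition of finite element theory.
4. The simplicial search method analyzed in [7] has worst-case complexity of exact order $n^{5/2}/\varepsilon^2$.

Section 2 fixes notation. Section 3 proves the error bound, and Section 4 studies its sharpness. Section 5 treats simplicial search, and Section 6 lists some remaining questions.

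### 1.1 Related Work

Waldron [14] determined $z$ for $x_0\in\operatorname{conv}(\Theta)$. Besides the theorem above, [7] expresses $z$ as the value of a convex program and gives an upper bound based on a Taylor expansion at one point. It also computes $z$ in four planar regions where quadratics are not extremal. The planar values in Section 4 are therefore known; the new point is that a single inequality, valid in all dimensions, produces all of them.

After normalization, $z$ is a second-order Zolotarev distance between two discrete measures. Bołbotowski and Bouchitté [4] identified this distance with the value of a three-marginal transport problem; see also [3]. Lemma 3.4 combines the weak duality argument of [4] with the multipliers of [7].

Lemma 3.5 is an analytic form of the positivity in the Wiener–Hopf factorization of finite Markov chains, due to Barlow, Rogers, and Williams [2]. Lemma 3.6 is a relative of the Fuchs–van de Graaf inequalities [8]. We prove both directly. The number $\kappa$ is related to scalable frames [12] and to the approximation of stiffness matrices by graph Laplacians [5].

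The $\mathcal O(n^3/\varepsilon^2)$ bound for simplicial search is from [7]. Cao, Hu, and Wang [6] obtained the same order on nonconvex functions for a variant with shrinking steps.

## 2 Notation and Preliminaries

Let $\ell_1,\dots,\ell_{n+1}$ be the values at $x_0$ of the Lagrange polynomials of $\Theta$, and put $\ell_0=-1$. Then
$$\sum_{i=0}^{n+1}\ell_i=0,\qquad \sum_{i=0}^{n+1}\ell_ix_i=0, \tag{2.1}$$
and $\hat f(x_0)-f(x_0)=\sum_{i=0}^{n+1}\ell_if(x_i)$. Every solution of the linear system (2.1) is a multiple of $\ell=(\ell_0,\dots,\ell_{n+1})^T$. Define
$$\mathcal I_+=\{i:\ell_i>0\},\qquad \mathcal I_-=\{i:\ell_i<0\},\qquad G=\sum_{i=0}^{n+1}\ell_ix_ix_i^T.$$
By (2.1), $G$ is unchanged by translations, and any two affine functions $\phi,\psi$ satisfy
$$\sum_{i=0}^{n+1}\ell_i\phi(x_i)\psi(x_i)=D\phi^T\,G\,D\psi. \tag{2.2}$$

We use two facts from [7, Section 5].

* The matrix $G$ has exactly $|\mathcal I_+|-1$ positive and $|\mathcal I_-|-1$ negative eigenvalues. We denote their sums by $a$ and $-b$.
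* The quadratic with Hessian $\nu\operatorname{sign}(G)$ has error $\underline z=\frac\nu2(a+b)$, so $\underline z\le z$.

For $\kappa\ge1$, let $K(\kappa)=(\kappa+1)^2/(4\kappa)$ be the Kantorovich constant, and put
$$Z_\kappa=\frac\nu2\sqrt{(a+\kappa b)(a+b/\kappa)}=\frac\nu2\sqrt{(a-b)^2+4K(\kappa)\,ab}.$$
Then $Z_1=\underline z$ and $Z_\kappa\le\sqrt{K(\kappa)}\,\underline z$. If $ab=0$, then $Z_\kappa=\underline z$ for all $\kappa$. Otherwise $Z_\kappa$ is strictly increasing in $\kappa$.

We write $A\cdot B=\operatorname{tr}(A^TB)$ and $t_+=\max\{t,0\}$. Every $f\in C^{1,1}_\nu(\mathbb R^n)$ satisfies
$$|f(u)-f(x)-Df(x)\cdot(u-x)|\le\frac\nu2\|u-x\|^2. \tag{2.3}$$
We also need Wielandt's inequality [9, Section 7.4]: if $W\succ0$ has condition number $\kappa$ and $p^TWq=0$, then
$$|p\cdot q|\le\frac{\kappa-1}{\kappa+1}\|p\|\|q\|. \tag{2.4}$$

## 3 An Upper Bound for Every Configuration

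The multipliers of [7] come from the orthogonal eigenvectors of $G$. We instead diagonalize $G$ with respect to a second inner product, chosen so that the multipliers are nonnegative. We then estimate the cost of returning to the Euclidean one.

### 3.1 Certification by Edges

Let $E\succ0$, and choose a basis $v_1,\dots,v_n$ of $\mathbb R^n$ with
$$Gv_k=\theta_kEv_k,\qquad v_k^TEv_l=\delta_{kl}.$$
Let $V_-$ be the span of the $v_k$ with $\theta_k<0$, and $V_+$ the span of the others. By Sylvester's law of inertia, $\dim V_-=|\mathcal I_-|-1$.

**Lemma 3.1.** *Any real data on $\{x_j\}_{j\in\mathcal I_-}$ are interpolated by exactly one affine function with gradient in $V_-$.*

*Proof.* These functions form a space of dimension $|\mathcal I_-|$. If such a function $\phi$ vanishes at every $x_j$ with $j\in\mathcal I_-$, then $D\phi^TGD\phi\ge0$ by (2.2). As $G$ is negative definite on $V_-$, we get $D\phi=0$ and hence $\phi=0$. ∎

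For $j\in\mathcal I_-$, let $\phi_j$ be the interpolant that equals $1$ at $x_j$ and $0$ at the other points indexed by $\mathcal I_-$. Define
$$\mu^E_{ij}=\ell_i\,\phi_j(x_i),\qquad (i,j)\in\mathcal I_+\times\mathcal I_-.$$
For $E=I$ these are the multipliers of [7]. Indeed, in the notation of that paper, the $\phi_j(u)$ with $j\ne0$ are the entries of $(u-x_0)^TP_-(Y_-P_-)^{-1}$, and $\sum_j\phi_j=1$.

We call the vectors $x_i-x_j$, $0\le i<j\le n+1$, the *edges*, and define the polyhedral cone
$$\mathcal C=\Big\{tG+\sum_{0\le i<j\le n+1}w_{ij}(x_i-x_j)(x_i-x_j)^T:\ t\in\mathbb R,\ w_{ij}\ge0\Big\}.$$
The following is our main theorem.

**Theorem 3.2.** *Let $\Theta$ be affinely independent, let $x_0\in\mathbb R^n$, and let $E\succ0$ have condition number $\kappa$. Suppose that either*

*(i) $\mu^E_{ij}\ge0$ for all $(i,j)\in\mathcal I_+\times\mathcal I_-$, or*

*(ii) $E\in\mathcal C$.*

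*Then $z(\Theta,x_0)\le Z_\kappa$.*

The theorem of [7] is case (i) with $E=I$. Case (ii) is always available, because the edges span $\mathbb R^n$. The best value it provides is
$$\kappa(\Theta,x_0)=\min\{\kappa:\ I\preceq E\preceq\kappa I\text{ for some }E\in\mathcal C\},$$
where the minimum is attained because $\mathcal C$ is closed.

**Corollary 3.3.** *For all $\Theta$ and $x_0$, with $\kappa=\kappa(\Theta,x_0)$,*
$$\underline z\le z\le Z_\kappa\le\frac{\kappa+1}{2\sqrt\kappa}\,\underline z.$$
*If the columns of a nonsingular matrix $U$ are multiples of edges and $\chi=\|U\|\|U^{-1}\|$, then $z\le\frac12(\chi+\chi^{-1})\,\underline z$.*

*Proof.* Apply case (ii) to a minimizing $E$, and then to $E=UU^T$. ∎

In particular, $z=\underline z$ whenever the edges can be rescaled to a tight frame. This holds, for example, if $\Theta$ is regular, or if $n$ nonzero edges, possibly through $x_0$, are mutually orthogonal.

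### 3.2 Technical Proofs

Put $s_k=Ev_k$, so that $\{s_k\}$ and $\{v_k\}$ are dual bases. Define
$$Q_+=\sum_{\theta_k\ge0}s_kv_k^T,\quad Q_-=\sum_{\theta_k<0}s_kv_k^T,\quad A=\sum_{\theta_k\ge0}\theta_ks_ks_k^T,\quad B=-\sum_{\theta_k<0}\theta_ks_ks_k^T.$$
Then $A,B\succeq0$ and
$$Q_++Q_-=I,\qquad G=A-B,\qquad Q_+GQ_+^T=A,\qquad Q_-GQ_-^T=-B.$$
We first turn nonnegative multipliers into an error bound.

**Lemma 3.4.** *If all $\mu^E_{ij}\ge0$, then $z\le\frac\nu2\operatorname{tr}(A+B)$.*

*Proof.* Write $\mu=\mu^E$, and let $i$ range over $\mathcal I_+$ and $j$ over $\mathcal I_-$. An affine $\phi$ with $D\phi\in V_-$ equals $\sum_j\phi(x_j)\phi_j$, so
$$\sum_j\mu_{ij}\phi(x_j)=\ell_i\phi(x_i).$$
An affine $\psi$ with $D\psi\in V_+$ has $D\phi_j^TGD\psi=0$, so (2.2) gives
$$\sum_i\mu_{ij}\psi(x_i)=-\ell_j\psi(x_j).$$
Applying these identities to constants, and to the components of $Q_-u$ and $Q_+u$ respectively, we obtain
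$$\sum_j\mu_{ij}=\ell_i,\qquad \sum_i\mu_{ij}=-\ell_j, \tag{3.1}$$
$$\sum_j\mu_{ij}Q_-(x_j-x_i)=0,\qquad \sum_i\mu_{ij}Q_+(x_i-x_j)=0. \tag{3.2}$$

Now use (2.3) at $u=Q_+x_i+Q_-x_j$, bounding $f(u)$ from below with $x=x_i$ and from above with $x=x_j$. This yields
$$\begin{aligned}f(x_i)-f(x_j)\le{}&Df(x_j)\cdot Q_+(x_i-x_j)-Df(x_i)\cdot Q_-(x_j-x_i)\\&+\frac\nu2\|Q_+(x_i-x_j)\|^2+\frac\nu2\|Q_-(x_j-x_i)\|^2.\end{aligned}$$
Multiply by $\mu_{ij}$ and sum. The left side becomes $\hat f(x_0)-f(x_0)$ by (3.1), and the gradient terms vanish by (3.2). Since
$$\|Q_+(x_i-x_j)\|^2=\|Q_+x_i\|^2-\|Q_+x_j\|^2-2\,Q_+x_j\cdot Q_+(x_i-x_j),$$
the same identities give
$$\sum_{i,j}\mu_{ij}\|Q_+(x_i-x_j)\|^2=\sum_{k=0}^{n+1}\ell_k\|Q_+x_k\|^2=\operatorname{tr}A.$$
Likewise, the terms with $Q_-$ sum to $-\sum_k\ell_k\|Q_-x_k\|^2=\operatorname{tr}B$. Applying the result to $f$ and to $-f$ proves the lemma. ∎

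The next lemma obtains the signs of the multipliers from a maximum principle.

**Lemma 3.5.** *Assume that all $\ell_i\ne0$. Let $E=tG+E_0\succ0$, where $E_0=\sum_{i<j}w_{ij}(x_i-x_j)(x_i-x_j)^T$ and all $w_{ij}>0$. Then all $\mu^E_{ij}\ge0$.*

*Proof.* Let $X$ have rows $x_0^T,\dots,x_{n+1}^T$, and let $\Lambda=\operatorname{diag}(\ell)$. With $w_{ji}=w_{ij}$, let $L$ be the graph Laplacian
$$(Ly)_i=\sum_{j\ne i}w_{ij}(y_i-y_j).$$
Then $G=X^T\Lambda X$ and $E_0=X^TLX\succ0$. The kernel of $L$ is spanned by the all-ones vector $\mathbf 1$. Since $\mathbf 1^T\ell=0$, there is a vector $h$ with $Lh=\ell$.

Fix $k$ with $\theta_k<0$. We have $E_0v_k=(1-t\theta_k)Ev_k$ and $1-t\theta_k=v_k^TE_0v_k>0$. Hence $E_0v_k=\sigma_kGv_k$ for some $\sigma_k<0$. The vector $r=LXv_k-\sigma_k\Lambda Xv_k$ satisfies $\mathbf 1^Tr=0$ and $X^Tr=0$, so $r=c_k\ell$ for some scalar $c_k$. Therefore
$$y^{(k)}=Xv_k+\frac{c_k}{\sigma_k}\mathbf 1\qquad\text{satisfies}\qquad Ly^{(k)}=\sigma_k\Lambda y^{(k)}.$$

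Take any $v=\sum_{\theta_k<0}\beta_kv_k\in V_-$ and $\epsilon>0$, and set
$$y(s)=\sum_{\theta_k<0}\beta_ke^{\sigma_ks}y^{(k)}-\epsilon(s\mathbf 1+h),\qquad s\ge0.$$
Then $\Lambda y'=Ly$, and every coordinate of $y(s)$ tends to $-\infty$. Thus $y_i(s)$ attains its maximum over all $i$ and all $s\ge0$ at some pair $(i_*,s_*)$.

The multiples of $\mathbf 1$ are equilibria of the differential equation, and $y$ is not constant. By uniqueness of solutions, $y(s_*)$ is not a multiple of $\mathbf 1$. As all weights are positive,
$$\ell_{i_*}y'_{i_*}(s_*)=(Ly(s_*))_{i_*}>0.$$
Maximality gives $y'_{i_*}(s_*)\le0$, with equality if $s_*>0$. It follows that $s_*=0$ and $\ell_{i_*}<0$.

The vector $y(0)$ differs from $Xv-\epsilon h$ by a multiple of $\mathbf 1$. Letting $\epsilon\to0$, we conclude that
$$\max_{0\le i\le n+1}v\cdot x_i=\max_{i\in\mathcal I_-}v\cdot x_i\qquad\text{for all }v\in V_-.$$
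For $v=-D\phi_j$, this says that the minimum of $\phi_j$ over the $n+2$ points is attained at a point indexed by $\mathcal I_-$. There $\phi_j$ equals $0$ or $1$. Hence $\phi_j(x_i)\ge0$ for all $i$. ∎

It remains to compare $\operatorname{tr}(A+B)$ with the eigenvalues of $G$.

**Lemma 3.6.** *If $E$ has condition number $\kappa$, then $(\operatorname{tr}(A+B))^2\le(a-b)^2+4K(\kappa)ab$.*

*Proof.* Put $c=(\kappa-1)/(\kappa+1)$, so that $K(\kappa)=1/(1-c^2)$. By the singular value decomposition, the ranges of $A$ and $B$ have orthonormal bases $\{p_k\}$ and $\{q_k\}$ with $p_k\cdot q_l=0$ for $k\ne l$. Pad the shorter list with zero vectors. Since $s_k^TE^{-1}s_l=\delta_{kl}$, the two ranges are $E^{-1}$-orthogonal, and (2.4) gives $|p_k\cdot q_k|\le c$.

Let $\alpha_k=p_k^TAp_k$ and $\beta_k=q_k^TBq_k$. The subspaces $\operatorname{span}\{p_k,q_k\}$ are mutually orthogonal, and the compression of $G$ to the $k$th one is $G_k=\alpha_kp_kp_k^T-\beta_kq_kq_k^T$. Let $N_k$ be the sum of the absolute values of the eigenvalues of $G_k$. From its trace and determinant,
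$$N_k^2=(\alpha_k-\beta_k)^2+4\alpha_k\beta_k\big(1-(p_k\cdot q_k)^2\big)\ge c^2(\alpha_k-\beta_k)^2+(1-c^2)(\alpha_k+\beta_k)^2.$$
This also holds when $p_k$ or $q_k$ is zero.

The matrix $H=\sum_k\operatorname{sign}(G_k)$ has norm at most $1$, so $a+b\ge G\cdot H=\sum_kN_k$. Moreover, $\sum_k(\alpha_k-\beta_k)=\operatorname{tr}G=a-b$ and $\sum_k(\alpha_k+\beta_k)=\operatorname{tr}(A+B)$. The triangle inequality in $\mathbb R^2$ now gives
$$(a+b)^2\ge c^2(a-b)^2+(1-c^2)(\operatorname{tr}(A+B))^2,$$
which rearranges to the claim. ∎

*Proof of Theorem 3.2.* Case (i) follows from Lemmas 3.4 and 3.6. By Lemma 3.5, so does case (ii) when all $\ell_i\ne0$ and all $w_{ij}>0$.

For case (ii) in general, fix $f$ and $t$. Approximate the $w_{ij}$ by positive weights, and $x_0$ by points lying on none of the facet hyperplanes of $\operatorname{conv}(\Theta)$. The corresponding matrices converge to $E$, so they are eventually positive definite and their condition numbers tend to $\kappa$. Since $a$, $b$, and $\hat f(x_0)-f(x_0)$ are continuous in $x_0$, the inequality passes to the limit. ∎

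## 4 Sharpness of the Bound

### 4.1 Cases of Equality

Suppose that $n=2$ and that, after a translation, the four points are $r_1u,\ r_2u,\ t_1v,\ t_2v$ in some order, where $u,v$ are linearly independent unit vectors. Let $\sigma$ be the sum of the $\ell_i$ of the last two points; those of the first two then sum to $-\sigma$. By (2.1), $\sum\ell_ix_i$ vanishes over each pair separately. Using $r_i^2=(r_1+r_2)r_i-r_1r_2$ and the same identity for $t_i^2$, we find
$$G=\sigma\,(r_1r_2\,uu^T-t_1t_2\,vv^T). \tag{4.1}$$
The next lemma concerns the planar configurations studied in [7, Section 6].

**Lemma 4.1.** *In this setting, assume that the four points are distinct, that $r_1,r_2,t_1,t_2>0$, and that $u\cdot v=-c\le0$. Put $\kappa=(1+c)/(1-c)$. Then $\kappa(\Theta,x_0)=\kappa$ and $z=Z_\kappa$.*

*Proof.* No three of the points are collinear, so all $\ell_i\neq0$ and $G$ is nonsingular. By (4.1),
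$$a-b=\sigma(r_1r_2-t_1t_2),\qquad ab=\sigma^2r_1r_2t_1t_2(1-c^2)>0.$$
Hence $Z_\kappa=\frac\nu2|\sigma|(r_1r_2+t_1t_2)$. The function
$$f(x)=\frac\nu2\big[(u\cdot x)_+^2-(v\cdot x)_+^2\big] \tag{4.2}$$
is $C^1$ and piecewise quadratic with Hessians between $-\nu I$ and $\nu I$, so it lies in $C^{1,1}_\nu$. It takes the values $\nu r_i^2/2$ and $-\nu t_i^2/2$ at the four points, and its error has absolute value $Z_\kappa$.

The matrix $uu^T+vv^T\in\mathcal C$ has eigenvalues $1\pm c$. Therefore
$$Z_\kappa\le z\le Z_{\kappa(\Theta,x_0)}\le Z_\kappa.$$
Both claims follow, since $Z_\kappa$ is strictly increasing in $\kappa$. ∎

**Theorem 4.2.** *For all $n\ge2$, $a,b>0$, and $\kappa\ge1$, there is a configuration with these values of $a$, $b$, and $\kappa(\Theta,x_0)$ for which $z=Z_\kappa$.*

*Proof.* Put $c=(\kappa-1)/(\kappa+1)$, and take unit vectors $u,v\in\operatorname{span}\{e_1,e_2\}$ with $u\cdot v=-c$. Choose $r,t>0$ with $r^2-t^2=a-b$ and $r^2t^2(1-c^2)=ab$. Set
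$$x_0=ru,\quad x_1=2ru,\quad x_2=tv,\quad x_3=2tv,\quad x_{k+1}=x_1+e_k\quad(3\le k\le n).$$
Then $\ell=(-1,\frac12,1,-\frac12,0,\dots,0)^T$, and $G=r^2uu^T-t^2vv^T$ has nonzero eigenvalues $a$ and $-b$. The matrix $uu^T+vv^T+\sum_{k\ge3}e_ke_k^T\in\mathcal C$ has condition number $\kappa$. The function (4.2) has error $\frac\nu2(r^2+t^2)=Z_\kappa$. We conclude as in Lemma 4.1. ∎

Taking $a=b$ shows that the factor $(\kappa+1)/(2\sqrt\kappa)$ in Corollary 3.3 is optimal for every $\kappa$. In the plane, equality holds throughout.

**Theorem 4.3.** *If $n\le2$, then $z(\Theta,x_0)=Z_{\kappa(\Theta,x_0)}$ for all $\Theta$ and $x_0$.*

*Proof.* If $ab=0$ or $I\in\mathcal C$, the upper bound equals $\underline z$ and we are done. Otherwise $n=2$ and $\det G<0$. Then $|\mathcal I_+|=|\mathcal I_-|=2$, so any three of the points are affinely independent.

Since $I\notin\mathcal C$, Farkas' lemma gives a symmetric $H$ with
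$$H\cdot G=0,\qquad e^THe\ge0\ \text{ for every edge }e,\qquad \operatorname{tr}H<0.$$
The matrices $ee^T$ span the symmetric $2\times2$ matrices, so the first two conditions define a pointed polyhedral cone in a two-dimensional space. We may take $H$ on an extreme ray. Then $e^THe=0$ for some edge $e$. Let $e'$ be the edge joining the other two points.

Suppose that $e'$ is parallel to $e$, and rotate so that both are horizontal. By (2.1), the $\ell_i$ sum to zero on each of the two horizontal lines. Thus $G_{22}=0$ and $G_{12}\ne0$. From $H_{11}=0$ and $H\cdot G=0$ we get $H_{12}=0$. A nonhorizontal edge then gives $\operatorname{tr}H=H_{22}\ge0$, a contradiction.

The two lines therefore meet. Taking their intersection as the origin, we have (4.1) with $u$ parallel to $e$ and $\sigma r_1r_2t_1t_2\ne0$. From $u^THu=0$ and $H\cdot G=0$ we get $v^THv=0$, and so $h=u^THv\ne0$.

The edges $r_iu-t_jv$ give $r_it_jh<0$ for all $i,j$. After changing the signs of $u$ and $v$ if necessary, all $r_i,t_j$ are positive and $h<0$. Finally,
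$$\operatorname{tr}H=\frac{-2h\,(u\cdot v)}{1-(u\cdot v)^2}<0$$
forces $u\cdot v<0$, and Lemma 4.1 applies. ∎

### 4.2 The Best Constant for a Fixed Sample Set

Let $n\ge2$, and let $K^\star(\Theta)$ be the least $K\ge1$ such that
$$z(\Theta,x_0)\le\frac\nu2\sqrt{(a-b)^2+4Kab}\qquad\text{for all }x_0.$$
We compare it with two measures of shape. Let $S(\Theta)$ be the largest $|\det U|$ over matrices $U$ whose columns are unit vectors along $n$ edges of $\Theta$. Let
$$\rho(\Theta)=\max\Big\{\frac{\operatorname{dist}(y,\operatorname{conv}F)}{\operatorname{dist}(y,\operatorname{aff}F)}:\ \emptyset\ne F\subset\Theta,\ y\in\Theta\setminus F\Big\}.$$

**Theorem 4.4.** *With $m=n(n+1)/2$,*
$$\rho^2\le K^\star\le S^{-2}\le(m\rho)^{2(n-1)}.$$

*Proof.* *First inequality.* Fix $F$ and $y$, and put $d=\operatorname{dist}(y,\operatorname{conv}F)$. We may assume that $|F|\ge2$ and that the centroid of $F$ is the origin. Take $x_0=-ty$ with $t>0$. The coefficient $\ell_i$ is $-t$ at $y$ and $(1+t)/|F|$ on $F$, so
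$$G=(1+t)(C-t\,yy^T),\qquad C=\frac1{|F|}\sum_{x\in F}xx^T.$$

The function $f(x)=\frac\nu2\|x\|^2-\nu\operatorname{dist}(x,\operatorname{conv}F)^2$ has gradient $\nu(2\pi(x)-x)$, where $\pi$ is the projection onto $\operatorname{conv}F$. The map $x\mapsto2\pi(x)-x$ is nonexpansive, so $f\in C^{1,1}_\nu$. Its error is at least $\frac\nu2(a-b)+\nu td^2$. For small $t$ we have $a>b$, and squaring gives
$$td^2(a-b)\le K^\star ab. \tag{4.3}$$

Write $y=y_1+y_2$ with $y_1$ in the range of $C$ and $y_2$ orthogonal to it. For every $\epsilon>0$,
$$yy^T\preceq(1+\epsilon^{-1})y_1y_1^T+(1+\epsilon)y_2y_2^T,$$
and $C\succeq t(1+\epsilon^{-1})y_1y_1^T$ for small $t$. Hence $b\le t(1+t)(1+\epsilon)\|y_2\|^2$. As $t\to0$, both $a$ and $a-b$ tend to $\operatorname{tr}C>0$. Letting $t\to0$ and then $\epsilon\to0$ in (4.3), we get $d^2\le K^\star\|y_2\|^2$. Since $\|y_2\|=\operatorname{dist}(y,\operatorname{aff}F)$, the first inequality follows.

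*Second inequality.* Let $U$ attain $S$. The matrix $E=UU^T$ lies in $\mathcal C$ for every $x_0$, and it has trace $n$ and determinant $S^2$. Let $\kappa$ be its condition number. Replacing its two extreme eigenvalues by their mean preserves the trace and multiplies the determinant by $K(\kappa)$. The arithmetic–geometric mean inequality gives $K(\kappa)S^2\le1$, and Theorem 3.2 gives $K^\star\le K(\kappa)$.

*Third inequality.* We use Bang's sign argument [1]. Orient the unit vectors $u_1,\dots,u_m$ along the edges of $\Theta$ so that $s=\sum_ku_k$ has the largest possible norm. Then $\|s-2u_k\|\le\|s\|$, so $s\cdot u_k\ge1$. The unit vector $v=s/\|s\|$ thus satisfies $v\cdot u_k\ge1/m$ for all $k$.

Relabel $\Theta$ so that $v\cdot x_1<\dots<v\cdot x_{n+1}$, and put $F_k=\{x_1,\dots,x_k\}$. Then
$$\rho\operatorname{dist}(x_{k+1},\operatorname{aff}F_k)\ge\operatorname{dist}(x_{k+1},\operatorname{conv}F_k)\ge v\cdot(x_{k+1}-x_k)\ge\frac{\|x_{k+1}-x_k\|}{m}.$$
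For $k=2,\dots,n$, the unit vector along $x_{k+1}-x_k$ is therefore at distance at least $1/(m\rho)$ from the span of the preceding ones. Hence $S\ge(m\rho)^{-(n-1)}$. ∎

In a fixed dimension, a uniform positive lower bound on $S$ is equivalent to Jamet's form of the maximum angle condition [10, 11]. Thus $K^\star$ is bounded on a family of simplices exactly when that condition holds. For a triangle with an obtuse angle $\gamma$, we have $\rho\ge1/\sin\gamma$ and $S\ge\sin\gamma$, so $K^\star=1/\sin^2\gamma$.

It is conjectured in [7] that the multipliers are nonnegative, and hence $z=\underline z$, whenever no three sample points form an obtuse angle. In fact, this hypothesis does not even bound $z/\underline z$.

**Example 4.5.** For $\epsilon>0$, consider the eight points
$$x_s=(s_1,\ s_2,\ s_3,\ \epsilon s_2s_3,\ \epsilon s_1s_3,\ \epsilon s_1s_2)\in\mathbb R^6,\qquad s\in\{-1,1\}^3.$$
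They are vertices of a rectangular box, so they form no obtuse angle. By orthogonality of the monomials on $\{-1,1\}^3$, their only affine dependence, up to scale, has coefficients $s_1s_2s_3$. Take $x_0=x_{(1,1,1)}$, and let $\Theta$ consist of the other seven points. Then
$$\ell_s=-s_1s_2s_3,\qquad G=-8\epsilon\begin{bmatrix}0&I_3\\I_3&0\end{bmatrix},\qquad\underline z=24\nu\epsilon.$$
The function $f(u)=\frac\nu8\prod_{k=1}^3\sin(\pi u_k/2)$ has Hessian norm at most $3\pi^2\nu/32<\nu$, and its error has absolute value $\nu$. Hence $z/\underline z\ge1/(24\epsilon)$.

## 5 Application in Derivative-Free Optimization

We now consider the reflection-only form of the method of Spendley, Hext, and Himsworth [13], as analyzed in [7]. Throughout, $n\ge2$.

**Algorithm 1.** Start from the vertex set $\Theta_0$ of a regular simplex with circumradius $\delta$. For $k=0,1,\dots$:

1. Label $\Theta_k$ so that $x_{n+1}$ has the largest function value.
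2. Evaluate $f$ at $x_0=\frac2n\sum_{i=1}^nx_i-x_{n+1}$.
3. Replace $x_{n+1}$ by $x_0$ to obtain $\Theta_{k+1}$.

### 5.1 Regular Simplices

Let $c_k$ be the center of $\Theta_k$, and $g_k$ the gradient of the affine interpolant of $f$ on $\Theta_k$. Let $m_k$ and $M_k$ be the mean and the maximum of $f$ on $\Theta_k$. Put $h_k=M_k-m_k$ and $\eta=\nu\delta^2$. For $y\in\mathbb R^{n+1}$ with mean $\bar y$, define the seminorm
$$|y|_\circ=\Big(\frac n{n+1}\sum_j(y_j-\bar y)^2\Big)^{1/2}.$$

It is shown in [7, Section 7] that every $\Theta_k$ is regular with radius $\delta$, and that for $f\in C^{1,1}_\nu(\mathbb R^n)$,
$$|\hat f(x_0)-f(x_0)|\le\frac{2(n+1)}n\eta, \tag{5.1}$$
$$\delta\|g_k\|=\big|(f(x))_{x\in\Theta_k}\big|_\circ, \tag{5.2}$$
$$\|Df(c_k)-g_k\|\le\frac{\sqrt n}2\nu\delta. \tag{5.3}$$
The bound (5.1) is also an instance of Corollary 3.3 with $\kappa=1$.

Each coordinate vector has seminorm $n/(n+1)$, and numbers in an interval of length $l$ have variance at most $l^2/4$. Therefore
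$$|y|_\circ\le\frac n{n+1}\sum_j|y_j|,\qquad |y|_\circ\le\frac{\sqrt n}2\big(\max_jy_j-\min_jy_j\big). \tag{5.4}$$

### 5.2 Complexity Analysis

Assume $f\in C^{1,1}_\nu(\mathbb R^n)$ and $f\ge f^\star$, and put $\Delta=m_0-f^\star$. Let $T$ be the first $k$ with $\|g_k\|\le2n\nu\delta$. We begin with the one-step estimate of [7].

**Lemma 5.1.** *For $k<T$, we have $h_k>2\eta$, $M_{k+1}\le M_k$, and*
$$m_k-m_{k+1}\ge\frac2n(h_k-\eta)\ge\frac{h_k}n. \tag{5.5}$$
*In particular, $T$ is finite and $\sum_{k<T}h_k\le n\Delta$.*

*Proof.* Apply (5.2) and the first bound in (5.4) to the numbers $M_k-f(x)$, $x\in\Theta_k$. This gives $2n\eta<\delta\|g_k\|\le nh_k$. Next, $M_k-\hat f(x_0)=\frac{2(n+1)}nh_k$ and $m_k-m_{k+1}=\frac{M_k-f(x_0)}{n+1}$, so (5.1) gives (5.5). In particular $f(x_0)<M_k$, whence $M_{k+1}\le M_k$. Summing (5.5) proves the last assertion. ∎

A single step can have $h_k$ as small as $\delta\|g_k\|/n$, which happens when one vertex lies far below the others. In that situation, however, the subsequent gaps grow. We record this growth through the potential
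$$P_k=\frac1{n+1}\sum_{j=0}^{n-1}(j+1)(n-j)\,h_{k+j}\ \ge0.$$

**Lemma 5.2.** *If $k+n\le T$, then*
$$\delta\|g_k\|\le\frac{\sqrt n}2(M_k-M_{k+n})+P_{k+1}-P_k+n\eta.$$

*Proof.* Let $y_0\ge\dots\ge y_n$ be the values of $f$ on $\Theta_k$. After $j$ further steps, at least one of the $j+1$ highest vertices is still present. Hence $r_j=M_{k+j}-y_j\ge0$ for $0\le j\le n$. By (5.2), the triangle inequality, (5.4), and the monotonicity of $M_k$,
$$\delta\|g_k\|\le\frac{\sqrt n}2(M_k-M_{k+n})+\frac n{n+1}\sum_{j=0}^nr_j.$$
Using $\sum_jy_j=(n+1)m_k$ and then the first inequality in (5.5), we get
$$\begin{aligned}\sum_{j=0}^nr_j&=\sum_{j=0}^nh_{k+j}-\sum_{j=0}^{n-1}(n-j)(m_{k+j}-m_{k+j+1})\\&\le\frac1n\sum_{j=0}^n(2j-n)h_{k+j}+(n+1)\eta.\end{aligned}$$
Finally, $j(n-j+1)-(j+1)(n-j)=2j-n$, so $\sum_{j=0}^n(2j-n)h_{k+j}=(n+1)(P_{k+1}-P_k)$. ∎

**Theorem 5.3.** *For every $\delta>0$, we have $T\le(\sqrt n+3)\Delta/(\nu\delta^2)$. In particular, let $\delta=2\varepsilon/(5n\nu)$ and stop Algorithm 1 as soon as $\|g_k\|\le4\varepsilon/5$. Then it stops at an iteration $T$ with*
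$$\|Df(c_T)\|\le\varepsilon\qquad\text{and}\qquad T\le\frac{25\,n^2(\sqrt n+3)\,\nu\Delta}{4\varepsilon^2}.$$

*Proof.* Put $R=\Delta/\eta$, and assume $T\ge1$. We first estimate the initial data. By (2.3),
$$|m_0-f(c_0)|\le\frac\eta2,\qquad h_0\le\delta\|Df(c_0)\|+\eta,\qquad\|Df(c_0)\|^2\le2\nu(f(c_0)-f^\star).$$
Thus $\delta\|Df(c_0)\|\le\eta\sqrt{2R+1}$. On the other hand, $T\ge1$ and (5.3) give $\delta\|Df(c_0)\|\ge\frac32n\eta$. As $n\ge2$, it follows that
$$R\ge\frac98n^2-\frac12\ge n^2,\qquad\frac{h_0}\eta\le\sqrt{2R+1}+1\le2\sqrt R. \tag{5.6}$$
If $T\le n$, the first claim is immediate. Assume then that $N=T-n\ge1$.

For $1\le p\le N$, sum Lemma 5.2 over $k<p$. We have $\delta\|g_k\|>2n\eta$ for these $k$, and
$$\sum_{k<p}(M_k-M_{k+n})=\sum_{j<n}(M_j-M_{p+j})\le n(\Delta+h_0).$$
Consequently,
$$p\,n\eta\le\frac{n^{3/2}}2(\Delta+h_0)+P_p. \tag{5.7}$$

The coefficients in $P_p$ sum to $n(n+2)/6$, and $P_1,\dots,P_N$ involve only $h_k$ with $k<T$. Lemma 5.1 therefore gives $\sum_{p=1}^NP_p\le n^2(n+2)\Delta/6$. Summing (5.7) over $p$ and dividing by $n\eta/2$, we obtain
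$$N^2\le\sqrt n\Big(R+\frac{h_0}\eta\Big)N+\frac{n(n+2)}3R.$$
For $\alpha,\beta\ge0$, the inequality $N^2\le\alpha N+\beta$ implies $N\le\alpha+\sqrt\beta$. Together with (5.6), this gives
$$T\le n+\sqrt n\,R+2\sqrt{nR}+\sqrt{\frac{n(n+2)R}3}\le\Big(\sqrt n+\frac1n+\frac2{\sqrt n}+\sqrt{\frac{n+2}{3n}}\Big)R\le(\sqrt n+3)R.$$

For $\delta=2\varepsilon/(5n\nu)$, we have $2n\nu\delta=4\varepsilon/5$, and (5.3) gives $\|Df(c_T)\|\le\varepsilon$. Substituting $\delta$ gives the stated bound on $T$. ∎

### 5.3 A Matching Lower Bound

A small simplex descends slowly even on an affine function, while a larger one can be trapped in a cycle. Together these two obstructions cover every radius.

**Theorem 5.4.** *Let $\nu,\varepsilon>0$ and $\Delta\ge18\varepsilon^2/\nu$. For every regular simplex $\Theta_0$, of any radius $\delta$, there is an $f\in C^{1,1}_\nu(\mathbb R^n)$ with $m_0-\inf f\le\Delta$ on which Algorithm 1 satisfies*
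$$\|Df(c_k)\|\ge2\varepsilon\qquad\text{for all }k\le\frac{n^{5/2}\nu\Delta}{112\,\varepsilon^2}.$$

*Proof.* *Case 1: $\delta<8\varepsilon/(n\nu)$.* Put
$$\tau=\frac{4\sqrt3\,\delta\varepsilon}{n\sqrt{n+2}}<\frac{56\,\varepsilon^2}{n^2\sqrt{n+2}\,\nu},\qquad \bar m=\Delta-\frac{2\varepsilon^2}\nu.$$
Let $l$ be an affine function with values $\bar m+(n/2-j)\tau$, $j=0,\dots,n$, on $\Theta_0$. These values have variance $\tau^2n(n+2)/12$, so $\|Dl\|=2\varepsilon$ by (5.2). Define
$$f(x)=\varphi\Big(\frac{l(x)}{2\varepsilon}\Big),\qquad\varphi(0)=0,\quad\varphi'(t)=\min\{2\varepsilon,(2\varepsilon+\nu t)_+\}.$$
Then $f\in C^{1,1}_\nu$, $\inf f=-2\varepsilon^2/\nu$, and $f=l$ wherever $l\ge0$.

On an affine function, a reflection turns the values $y,y-\tau,\dots,y-n\tau$ into $y-\tau,\dots,y-(n+1)\tau$. By induction, $f$ and $l$ both take the values $\bar m+(n/2-k-j)\tau$ on $\Theta_k$, as long as these are nonnegative. Since $n\tau/2\le7\varepsilon^2/\nu$, the smallest of them is at least $\Delta/2-k\tau$, which is nonnegative in the stated range of $k$. Hence $m_0-\inf f=\Delta$, and $\|Df(c_k)\|=2\varepsilon$ in that range.

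*Case 2: $\delta\ge8\varepsilon/(n\nu)$.* Label $\Theta_0$ arbitrarily, and place the origin at the centroid of $x_1,\dots,x_n$. By regularity, there are orthonormal vectors $u,v$ with
$$x_{n+1}=du,\qquad x_1=-rv,\qquad d=\frac{n+1}n\delta,\qquad r=\frac{\sqrt{n^2-1}}n\delta.$$
Moreover, $u\cdot x_i=0$ and $v\cdot x_i=r/(n-1)$ for $2\le i\le n$. Let $\psi(0)=0$ and $\psi'(t)=(2\varepsilon-\nu|t|)_+$. Put $\beta=\psi(r/(n-1))>0$ and
$$f(x)=\psi(v\cdot x)+\frac{2\beta}{d^2}(u\cdot x)^2.$$
Then $f\in C^{1,1}_\nu$, because
$$\frac{4\beta}{d^2}\le\frac{8\varepsilon r}{(n-1)d^2}=\frac{8\varepsilon}{n\delta}\cdot\frac{n^2}{\sqrt{(n-1)(n+1)^3}}\le\nu.$$
Since $|\psi|\le2\varepsilon^2/\nu$, we also have $m_0-\inf f\le6\varepsilon^2/\nu\le\Delta$.

Now $f(\pm du)=2\beta$, whereas $f(x_i)\le\beta$ for $1\le i\le n$. The algorithm therefore exchanges $du$ and $-du$ forever. Every center is a multiple of $u$, so $v\cdot Df(c_k)=2\varepsilon$ for all $k$. ∎

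### 5.4 Comparison with Earlier Bounds

The radius in Theorem 5.3 is that of [7], and the stopping test is the second of the two tests proposed there. For this same algorithm, [7] gives $T\le25n^3\nu\Delta/(8\varepsilon^2)$. Our bound is $2(\sqrt n+3)/n$ times theirs, and so is smaller for all $n\ge14$. We make no claim about their stricter test $h_k\le2\eta$.

Theorem 5.4 holds for any stopping test. It shows that tuning the radius cannot bring Algorithm 1 to the $\mathcal O(n^2/\varepsilon^2)$ order of the direct search and model-based methods reviewed in [6].

## 6 Discussion

Theorem 3.2 removes the sign condition from the error bound of [7], at a cost that depends on the conditioning of the edges and not otherwise on the dimension. By Theorem 4.2, no smaller bound can be stated in terms of $a$, $b$, and $\kappa(\Theta,x_0)$. For $n\ge3$ we do not claim equality for every configuration.

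Two questions remain. Theorem 4.4 determines when $K^\star(\Theta)$ stays bounded, but it does not give its exact value for a general simplex. On the algorithmic side, Lemma 5.2 uses $n$ consecutive reflections at one radius. We do not know whether a similar potential gives the order $n^{5/2}$ for the method with shrinking steps in [6].
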